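# Pressure overshoot in piecewise constant Biot media: boundedness in two dimensions and sharp growth in three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the pore pressure in the unloaded quasi-static Biot equations can exceed its initial maximum. The elastic tensor, the Biot tensor, and the positive storage coefficient are piecewise constant on a polygonal or polyhedral partition. The permeability is measurable and uniformly elliptic, and the boundary conditions may be mixed. In two dimensions, we prove that the amplification is bounded for all time. In three dimensions, it is bounded away from the vertices of the partition and is globally at most $C(1+t^{-b/2})$, where $b<1/2$ is determined by the vertex singularities of undrained elasticity. The limiting rate $t^{-1/4}$ is sharp: we construct media in which a smooth initial pressure produces unbounded overshoot, with exponents arbitrarily close to $1/4$. For general bounded measurable media in dimension $d$, the sharp exponent is $d/4$. The upper bounds for piecewise constant media also hold, without logarithms or time-step restrictions, for the stabilized control-volume scheme of Wei and Zhao on uniform Cartesian meshes that resolve the medium, provided the permeability is diagonal. All constants depend on the medium.

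## 1. Introduction

The pressure in Biot's consolidation model [6] obeys no maximum principle. Drainage deforms the skeleton, and the deformation can raise the pressure elsewhere above its initial maximum. This is the Mandel–Cryer effect [8, 18]. It makes computed pressures hard to judge, since an overshoot may be physical or numerical.

The Hilbert space theory of the model is well developed [17, 24], but it gives no pointwise bound that is uniform as $t\to0$. Numerical oscillations occur in this same regime of small time or low permeability, particularly at material interfaces [15]. Rodrigo et al. [23] analyzed monotonicity in one dimension and derived stabilizations from it. Cell-centered schemes that are stable in energy norms were developed in [2, 22]. Building on the elasticity method of Fu and Zhao [12], Wei and Zhao [26] introduced a control-volume scheme with rotation-jump stabilization and preconditioned it through its pressure Schur complement. They observed an oscillation-free pressure in a Barry–Mercer test, but did not prove a pointwise estimate. We know of no published uniform pointwise bound, or counterexample to one, for general piecewise constant media in two or three dimensions.

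There are two obstacles. First, the inverse Schur complement is nonlocal. Second, it is unbounded on $L^\infty$ in general, because the undrained pressure is a stress component and inherits the elastic singularities at corners and cross points. We show that diffusion compensates for one derivative. The relevant threshold is therefore Hölder continuity of the undrained *displacement*, which always holds in the plane and can fail at a vertex in space.

Call a medium a *composite* if its elastic tensor, Biot tensor, and positive storage are piecewise constant on a polytopal partition (Definition 2.1). In the absence of loads and sources, we prove the following.

1. Every two-dimensional composite satisfies $\|p(t)\|_\infty\le C\|p^0\|_\infty$. In three dimensions this holds away from the vertices, and everywhere if the undrained vertex exponent is positive. In all cases the amplification is $O(t^{-b/2})$ as $t\to0$ for some $b<1/2$ (Theorem 4.4).
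2. The control-volume scheme satisfies the same bounds, uniformly in the mesh size and time steps, on uniform Cartesian meshes that resolve the medium and for diagonal permeability (Theorem 4.4).
3. For every $b<1/2$, some three-dimensional composite and some smooth $p^0$ give $\limsup_{t\to0}t^{b/2}\|p(t)\|_\infty=\infty$. Only the anisotropic Biot tensor varies in space (Theorem 5.1).
4. For bounded measurable media, the elementary bound $O(t^{-d/4})$ has the best possible exponent (Proposition 5.2).

The localization of the resolvent follows the method of Masuda and Stewart [25], used for the Stokes operator by Abe, Giga, and Hieber [1] and by Geng and Shen [13]. For local elliptic operators, a related link between Hölder regularity and semigroup bounds is due to Auscher [3]. The passage to the scheme adapts the compactness method of Avellaneda and Lin [4]. The counterexamples rest on the observation that De Giorgi's irregular elliptic system [11] has the structure of undrained poroelasticity.

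Section 2 reduces the model and the scheme to one pressure equation. Section 3 studies undrained stresses, Section 4 proves the upper bounds, and Section 5 proves their sharpness. Section 6 concludes.

## 2. The Biot model and its control-volume discretization

### 2.1. The mathematical model

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D\cap\Omega)$, and omit $D=\Omega$. The equations are

$$
\mathcal A(\sigma+p\alpha)=\varepsilon(u),\qquad \operatorname{div}\sigma=0,\qquad
\partial_t\bigl(c_0p+\alpha:\varepsilon(u)\bigr)-\operatorname{div}(K\nabla p)=0,
\tag{2.1}
$$

with $p(0)=p^0$. All coefficients are bounded and measurable. The compliance $\mathcal A$, storage $c_0$, and permeability $K$ are symmetric and uniformly positive definite, and the Biot tensor $\alpha$ is symmetric. We rescale time so that $|\xi|^2\le K\xi\cdot\xi\le K_2|\xi|^2$. Low permeability thus corresponds to small time.

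**Definition 2.1.** The medium is a *composite* if $\Omega$ has a finite conforming partition into convex polytopes, called blocks, on which $\mathcal A$, $\alpha$, and $c_0$ are constant. Each boundary facet is clamped ($u=0$) or free ($\sigma n=0$). Independently, it is drained ($p=0$) or sealed ($K\nabla p\cdot n=0$). The set of vertices of the blocks is $\mathcal V$.

In Sections 2–4 the medium is a composite. Hidden constants may depend on the blocks, the boundary conditions, $\mathcal A,\alpha,c_0,K_2$, the stabilization constant, and fixed exponents. They do not depend on $t$, the mesh size, the time steps, or any regularity of $K$.

### 2.2. Discrete spaces and fully discrete formulation

Statements about the scheme use the following assumption.

**Assumption 2.2.** The blocks are unit lattice cubes, $K$ is diagonal, and the macrocells are lattice cubes of side $h=1/N$, $N\ge2$.

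Split each macrocell $M$, with center $x_M$, into $2^d$ equal subcells. Let $P_h$ be the macrocellwise constants and $\Pi$ the $L^2$ projection onto $P_h$. The spaces $Z_h$ and $\Sigma_h$ consist of subcellwise constant vectors and matrices whose normal components are continuous across macrofacets. These components vanish on sealed and on free facets, respectively. We extend $\mathcal A$ to skew matrices as a positive multiple of the identity on each block.

A macrocellwise constant displacement $u_M$ and skew rotation matrix $W_M$ define the piecewise rigid field $y|_M=u_M+W_M(x-x_M)$. Its discrete strain $\mathcal E_hy\in\Sigma_h$ is given by

$$
(\mathcal E_hy,\tau)=-\sum_M u_M\cdot\int_{\partial M}\tau n-(W,\tau)\qquad\forall\tau\in\Sigma_h.
$$

Let $F$ be a macrofacet with normal $e_j$ and midpoint $x_F$, and let $D_F$ be the union of the adjacent half-cells. Jumps are taken in the direction $e_j$, with exterior value zero. Then

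$$
(\mathcal E_hy)e_j=\frac{|F|}{|D_F|}\,[y](x_F)\quad\text{on }D_F,
\tag{2.2}
$$

except that this column is zero if $F$ is free.

Fix $\delta>0$. Let $J_hy$ be the field whose $j$th component equals $\sqrt\delta\,[W]$ on $D_F$ for interior $F\perp e_j$ and vanishes elsewhere. Then $\|J_hy\|^2=\delta\sum_Fh\|[W]\|_{L^2(F)}^2$ is the rotation-jump stabilization. Put $b_h(\xi,w)=\sum_Mw_M\int_{\partial M}\xi\cdot n$. A backward Euler step of length $\Delta t_n$ reads

$$
\begin{aligned}
(\mathcal A(\sigma_h^n+p_h^n\alpha),\tau)&=(\mathcal E_hy^n,\tau),\\
(\sigma_h^n,\mathcal E_hy')+(J_hy^n,J_hy')&=0,\\
(K^{-1}z_h^n,\xi)&=b_h(\xi,p_h^n),\\
(m^n-m^{n-1},w)+\Delta t_n\,b_h(z_h^n,w)&=0
\end{aligned}
\tag{2.3}
$$

for all test functions. Here $m^n=c_0p_h^n+\Pi\bigl(\alpha:\mathcal A(\sigma_h^n+p_h^n\alpha)\bigr)$ is the fluid content. The first two equations are also imposed for $n=0$, and $t_n=\sum_{j\le n}\Delta t_j$. For a homogeneous isotropic skeleton with clamped, drained boundary, (2.3) is the scheme of [26].

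### 2.3. The condensed pressure equation

For $h>0$, let $D_h=(\mathcal E_h,J_h)$ and $\mathcal X_h=\Sigma_h\times\Xi_h$, where $\Xi_h$ contains all fields with the piecewise constant structure of $J_hy$. We include the continuous problem as the case $h=0$. There $P_0=L^2$, $\Pi=I$, and $\mathcal X_0$ consists of the pairs $(\tau,0)$ with $\tau\in L^2$ symmetric. Moreover, $D_0u=(\varepsilon(u),0)$ for $u\in H^1$ vanishing on the clamped facets. The range of $D_h$ is closed, and we denote its orthogonal complement in $\mathcal X_h$ by $\mathcal K_h$.

For $X=(\sigma,\xi)$ and $Y=(\tau,\zeta)$, define

$$
\begin{gathered}
c_*=c_0+\alpha:\mathcal A\alpha,\qquad \pi X=-c_*^{-1}\Pi(\mathcal A\alpha:\sigma),\\
a_u(X,Y)=(\mathcal A\sigma,\tau)+(\xi,\zeta)-(c_*\pi X,\pi Y).
\end{gathered}
$$

We have $|\mathcal A\alpha:\sigma|^2\le(c_*-c_0)\,\mathcal A\sigma:\sigma$. Hence the undrained form $a_u$ is uniformly $L^2$-coercive, macrocell by macrocell.

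The mechanics equations determine the fluid content as $m=\mathsf Sp$, where $\mathsf S$ is self-adjoint and

$$
(\mathsf Sp,p)=(c_0p,p)+\min_{(\tau,\zeta)\in\mathcal K_h}\bigl\{(\mathcal A(\tau+p\alpha),\tau+p\alpha)+\|\zeta\|^2\bigr\}\simeq\|p\|^2 .
$$

Define $\mathsf GF\in\mathcal K_h$ by $a_u(\mathsf GF,Y)=(F,Y)$ for all $Y\in\mathcal K_h$. This operator is self-adjoint and uniformly bounded on $L^2$. Substituting $p=m/c_*+\pi X$ into the mechanics equations gives $X=\mathsf G\pi^*m$, and so

$$
\mathsf T:=\mathsf S^{-1}=c_*^{-1}+\pi\mathsf G\pi^*.
\tag{2.4}
$$

For $h=0$, let $\mathsf A=-\operatorname{div}K\nabla$ with the flow boundary conditions. For $h>0$, the flux mass matrix is diagonal, and eliminating $z_h$ gives

$$
(\mathsf Av,w)=\sum_F\tau_F[v][\bar w],\qquad \tau_F\simeq h^{d-2},
$$

where the sum is over interior and drained facets. With $\mathsf B=\mathsf T\mathsf A$, the solutions are

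$$
p(t)=e^{-t\mathsf B}p^0,\qquad p_h^n=\prod_{j\le n}(1+\Delta t_j\mathsf B)^{-1}p_h^0.
\tag{2.5}
$$

The operator $\mathsf B$ is self-adjoint and nonnegative in the $\mathsf S$-inner product. The exact pressure Schur complement of [26] represents $\mathsf S+\Delta t\,\mathsf A$.

The scalar semigroup $e^{-s\mathsf A}$ is an $L^1$ contraction. Nash's inequality [21] and its discrete version [5] therefore give $\|e^{-s\mathsf A}\|_{L^1\to L^2}\lesssim1+s^{-d/4}$. Since $d\le3$, integration in $s$, or the inverse inequality if $\ell<h$, yields

$$
\|(1+\ell^2\mathsf A)^{-1}\|_{L^1\to L^2}=\|(1+\ell^2\mathsf A)^{-1}\|_{L^2\to L^\infty}\lesssim(\ell+h)^{-d/2},\qquad 0<\ell\le1.
\tag{2.6}
$$

## 3. Regularity of undrained states

Let $O\subset\mathbb R^d$ be open. We call $X$ a *state in $O$* if, for some $y$,

$$
(X,D_hy')=0,\qquad a_u(X,Y)=(D_hy,Y)
\tag{3.1}
$$

for all test fields $y'$ and $Y$ supported in $O$. If $F=0$ in $O$, then $\mathsf GF$ is a state in $O$. For $h=0$, a state is the stress of a local solution of unloaded elasticity in $O\cap\Omega$, with the given boundary conditions and the undrained tensor

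$$
\mathbb C_u=\mathcal A^{-1}+c_0^{-1}\alpha\otimes\alpha .
$$

In Sections 3 and 4, distances are measured in the maximum norm. We write $Q_r(x)$ for the open cube of side $r$ centered at $x$, and $aQ$ for a concentric dilate. Fix a small $r_0>0$ depending on the blocks.

The *vertex exponent* $\beta$ is the supremum of all $\beta'\le1$ for which continuous states in $Q_r(x)$ satisfy

$$
\|X\|_{Q_s(x)}\le C_{\beta'}(s/r)^{d/2-1+\beta'}\|X\|_{Q_r(x)},\qquad x\in\mathcal V,\quad 0<s\le r\le r_0.
\tag{3.2}
$$

A singular displacement that is homogeneous of degree $\beta$ has exactly this scaling.

Call $Q$ *regular* if $5Q$ lies in one block. Define the excess

$$
e(Q)=\begin{cases}\min_{\sigma_0}\|X-(\sigma_0,0)\|_{3Q},&Q\text{ regular},\\ \|X\|_{3Q},&\text{otherwise},\end{cases}
$$

where $\sigma_0$ ranges over constant symmetric matrices. Subcubes of regular cubes are regular, and $e(Q')\le e(Q)$ if $Q'\subset Q$. Let $\mathcal Q_s(Q)$ be the partition of $Q$ into cubes of side $s$.

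### 3.1. The continuous problem

The first estimate below says that undrained stresses have bounded variation, however singular they are.

**Lemma 3.1.** *There are $\kappa\in(0,1/4)$ and $c>0$ with the following property. Let $Q=Q_r(x)$ with $r\le r_0$, let $X$ be a continuous state in $2Q$ with $\|X\|_{2Q}=1$, and let $\vartheta=2^{-j}\le1/8$. Then*

$$
\sum_{Q'\in\mathcal Q_{\vartheta r}(Q)}e(Q')\lesssim\vartheta^{1-d/2},\qquad
\Bigl(\sum_{Q'\in\mathcal Q_{\vartheta r}(Q)}e(Q')^2\Bigr)^{1/2}\lesssim\vartheta^{2\kappa},
\tag{3.3}
$$

$$
\|X\|_{\vartheta Q}\lesssim\vartheta^{d/2-1+2\kappa}\qquad\text{if } r\le c\operatorname{dist}(x,\mathcal V).
\tag{3.4}
$$

*Moreover, $\beta\ge1-d/2+d\kappa$. In particular, $\beta>0$ if $d=2$, and $\beta>-1/2$ if $d=3$.*

*Proof.* We start from Meyers' estimate [20]. Apply Caccioppoli's inequality to $u$ minus a rigid motion, taken to be zero near a clamped facet. The Sobolev–Korn inequality then bounds the $L^2$ mean of $X$ on a ball by its $L^{3/2}$ mean on a fixed dilate. Gehring's lemma [14] gives $\|X\|_{L^q(\frac32Q)}\lesssim r^{d/q-d/2}$ for some $q\in(2,4)$. With $\kappa=1/2-1/q$, it follows that

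$$
\|X\|_E\lesssim(|E|/r^d)^\kappa\qquad\text{for measurable }E\subset\tfrac32Q.
\tag{3.5}
$$

This proves the bound on $\beta$, and also (3.4) for $d=2$.

Let $d=3$ and $r\le c\operatorname{dist}(x,\mathcal V)$. For small $c$, the blocks and boundary conditions in $2Q$ are invariant in some direction $a$. By difference quotients, $r\partial_aX$ is a state of bounded norm in a smaller cube. Let $E$ be the tube through $x$ in direction $a$, with width comparable to $\vartheta r$ and length a small multiple of $r$. The one-dimensional Sobolev inequality and (3.5) give

$$
\|X\|_{\vartheta Q}^2\lesssim\vartheta\bigl(\|X\|_E^2+\|r\partial_aX\|_E^2\bigr)\lesssim\vartheta^{1+4\kappa}.
$$

This is (3.4).

To prove (3.3), put $s=\vartheta r$ and let $\mathcal S$ be the union of the $(d-2)$-dimensional faces of the blocks. There are $O(\vartheta^{2-d})$ cubes $Q'$ within distance $Cs$ of $\mathcal S$. By (3.5) and the Cauchy–Schwarz inequality, their contributions satisfy (3.3).

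Group the remaining cubes by the dyadic size $\rho$ of $\min\{r,\operatorname{dist}(Q',\mathcal S)\}$. Cover each group by $O((r/\rho)^{d-2})$ balls of radius $c\rho$ whose doubles have bounded overlap and meet at most one facet each. Let $N_i$ be the norm of $X$ on the $i$th doubled ball. By (3.5), $\sum_iN_i^2\lesssim(\rho/r)^{4\kappa}$.

Regularity for constant coefficients at a flat interface or boundary [19, Chapter 4] gives

$$
|X|+\rho|\nabla X|\lesssim\rho^{-d/2}N_i
$$

on each side of the facet. Thus the $i$th ball meets $O((\rho/s)^d)$ regular cubes, each with $e(Q')\lesssim(s/\rho)^{d/2+1}N_i$. It meets $O((\rho/s)^{d-1})$ other cubes of nonzero excess, each with $e(Q')\lesssim(s/\rho)^{d/2}N_i$. The group therefore contributes

$$
\sum e(Q')\lesssim(r/s)^{d/2-1}(\rho/r)^{2\kappa},\qquad
\sum e(Q')^2\lesssim(s/\rho)(\rho/r)^{4\kappa}.
$$

Since $0<4\kappa<1$, summing over $s\lesssim\rho\lesssim r$ proves (3.3). ∎

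### 3.2. The control-volume scheme

The rotation-jump stabilization provides the local compactness needed to transfer these estimates.

**Lemma 3.2.** *For every $\epsilon>0$ there is $N_\epsilon$ with the following property. If $Q$ has side $r\in[N_\epsilon h,r_0]$ and $X_h$ is a discrete state in $3Q$, then some continuous state $X$ in $2Q$ satisfies $\|X_h-X\|_{2Q}\le\epsilon\|X_h\|_{3Q}$.*

*Proof.* Suppose the assertion fails along a sequence with $h_n/r_n\to0$. The equations are invariant under dilation, so we normalize $r_n=1$ and $\|X_n\|_{3Q_n}=1$, where $X_n=(\sigma_n,\xi_n)$. The cube $3Q_n$ meets at most one block hyperplane in each direction. After translations and passage to a subsequence, the medium is one fixed configuration of orthants, and $Q_n\to Q$. Put $O=\frac52Q$.

*Compactness.* By (3.1), $D_hy_n$ is bounded in $L^2$ near $\overline O$. On an interior facet, (2.2) controls the midpoint value of $[y_n]$, and $J_h$ controls its gradient. On clamped facets only midpoint values are controlled directly. However, a rigid motion vanishing at the midpoints of a square patch of $2^{d-1}$ such facets is zero. Equivalence of norms on these patches gives

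$$
\sum_Fh_n^{-1}\|[y_n]\|_{L^2(F)}^2\lesssim1,
$$

where the sum is over interior and clamped facets near $\overline O$.

As in [7], average the nodal values of $y_n$, using zero at clamped nodes. This produces a continuous multilinear field $\tilde u_n$ with

$$
h_n^{-1}\|\tilde u_n-y_n\|_O+\|\nabla\tilde u_n-W_n\|_O\lesssim1.
$$

In particular, $\varepsilon(\tilde u_n)$ is bounded. We subtract a rigid motion if $O$ meets no clamped facet, and apply Korn's inequality on the fixed set $O\cap\Omega$. Along a subsequence, $\tilde u_n\rightharpoonup u$ in $H^1$, $y_n\to u$ in $L^2$, and $W_n\rightharpoonup W$ and $\sigma_n\rightharpoonup\sigma$ in $L^2$. The limit $u$ vanishes on the clamped facets.

*Identification.* Take smooth displacement and rotation test fields, supported in $O$ and vanishing near the clamped facets, and sample them at cell centers. Their $J_h$ components tend to zero. The first equation of (3.1) then shows that $\sigma$ is symmetric and in weak equilibrium.

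Next take a smooth symmetric $\tau$ supported in $O$ and in one block, and sample its $j$th column at the midpoints of the facets normal to $e_j$. The second equation of (3.1) gives $\sigma=\mathbb C_u\varepsilon(u)$. Hence $X=(\sigma,0)$ is a state in $O$.

*Strong convergence.* Let $0\le\chi\in C_c^\infty(O)$ equal one near $2\overline Q$, and set $\chi_n|_M=\chi(x_M)$. Define $Y_n\in\mathcal X_{h_n}$ by multiplying the $j$th components of $X_n$ by $\chi(x_F)$ on $D_F$, for $F\perp e_j$. Then $\|Y_n-\chi_nX_n\|\to0$. The product rule in (2.2) gives

$$
0=(X_n,D_h(\chi_ny_n))=(Y_n,D_hy_n)+(\sigma_n,u\otimes\nabla\chi)+o(1).
$$

Consequently,

$$
a_u(X_n,\chi_nX_n)\to-(\sigma,u\otimes\nabla\chi)=(\chi\sigma,\varepsilon(u)).
$$

Since $\Pi\to I$ strongly, $a_u(X_n,\chi_nX)$ and $a_u(X,\chi_nX)$ have the same limit. Thus $a_u(X_n-X,\chi_n(X_n-X))\to0$. Cellwise coercivity gives $\|X_n-X\|_{2Q_n}\to0$, a contradiction. ∎

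From now on, dyadic cubes are taken from nested grids of side $2^j$ if $h=0$. If $h>0$, they have side $2^jh$, $j\ge0$, and are aligned with the mesh.

**Proposition 3.3.** *Let $\eta>0$ and $h\ge0$. If $Q$ is dyadic of side $r\le r_0$ and $X$ is a state in $3Q$, then for dyadic $s\le r$,*

$$
\sum_{Q'\in\mathcal Q_s(Q)}e(Q')\lesssim\Bigl(\frac rs\Bigr)^{d/2-1+\eta}e(Q),\qquad
\Bigl(\sum_{Q'\in\mathcal Q_s(Q)}e(Q')^2\Bigr)^{1/2}\lesssim\Bigl(\frac sr\Bigr)^{\kappa}e(Q).
\tag{3.6}
$$

*Let $F$ be supported in $Q_{3L}(x)$, where $h\le L\le r_0$. For $R\ge L$, put $\rho=\min\{R,L+\operatorname{dist}(x,\mathcal V)\}$. Then*

$$
\|\mathsf GF\|_{\Omega\setminus Q_R(x)}\lesssim\Bigl(\frac LR\Bigr)^{d/2-1}\Bigl(\frac L\rho\Bigr)^{\kappa}\Bigl(\frac\rho R\Bigr)^{\beta-\eta}\|F\|.
\tag{3.7}
$$

*Proof.* Use (3.3), (3.4), and (3.2) with $\beta'=\beta-\eta/2$. First fix $\vartheta$ small enough that the losses in the exponents absorb the constants. Then take $\epsilon$ small in Lemma 3.2. For every cube of side $r\in[N_\epsilon h,r_0]$, we obtain

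$$
\sum e(Q')\le\vartheta^{1-d/2-\eta}\|X\|_{3Q},\qquad
\Bigl(\sum e(Q')^2\Bigr)^{1/2}\le\vartheta^{\kappa}\|X\|_{3Q},
$$

with sums over $\mathcal Q_{\vartheta r}(Q)$, and

$$
\|X\|_{3\vartheta Q}\le\vartheta^{d/2-1+\nu}\|X\|_{3Q}.
\tag{3.8}
$$

Here $\nu=\kappa$ in the situation of (3.4), and $\nu=\beta-\eta$ if $Q$ is centered at a vertex.

By (2.2), a constant symmetric stress is an exact state inside a block. If $Q$ is regular, we may subtract the best such constant. This replaces $\|X\|_{3Q}$ by $e(Q)$ in the first two estimates. Iteration proves (3.6), with monotonicity of $e$ covering the last bounded range of scales.

For (3.7), let $F'$ vanish in $Q_R(x)$, so that $\mathsf GF'$ is a state there. Iterate (3.8) about the nearest vertex from scale $R$ down to scale $\rho$, and then about $x$ from scale $\rho$ down to scale $L$. A stage is omitted if its two scales are comparable. This bounds $\|\mathsf GF'\|_{Q_{3L}(x)}$ by the factor in (3.7) times $\|F'\|$. Self-adjointness of $\mathsf G$ gives the claim. ∎

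## 4. Pointwise pressure bounds

We treat $h=0$ and $h>0$ together. Fix $b$ and $\eta$ such that

$$
0\le b\le d/2-1,\qquad b>-\beta,\qquad 0<\eta<\min\{\kappa,(\beta+b)/2\}.
\tag{4.1}
$$

By Lemma 3.1, $b=0$ is admissible if $d=2$, and some $b<1/2$ is admissible if $d=3$.

### 4.1. Cancellation in the flow term

The decay (3.7) alone is too slow to sum over distant regions. The missing factor comes from local mass conservation.

Let $|\nabla_hv|^2$ be the density of $(\mathsf Av,v)$. For $h=0$ it is $K\nabla v\cdot\nabla\bar v$. For $h>0$, each term $\tau_F|[v]|^2$ is spread uniformly over the cells adjacent to $F$. Given $\ell>0$ and $v$ in the domain of $\mathsf A$, put

$$
g=\ell^2\mathsf Av,\qquad \Phi=|v|+\ell|\nabla_hv|+|g|.
$$

Let $\ell_0$ be the smallest dyadic length with $\ell_0\ge\ell+8h$. If a cube $D$ is a union of dyadic $\ell_0$-cubes, let $\partial'D$ be the set of its points within distance $\ell_0$ of $\partial D$.

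**Lemma 4.1.** *For every such cube,*

$$
\bigl|(v,g)_D-\ell^2\|\nabla_hv\|_D^2\bigr|\lesssim\|\Phi\|_{\partial'D}^2.
\tag{4.2}
$$

*If $D\subset\Omega$, then also $|\int_Dg|\lesssim\int_{\partial'D}\Phi$.*

*Proof.* Choose a cutoff $\zeta$ that vanishes outside $D$ and within $\ell_0/4$ of $\partial D$, equals one at depth $3\ell_0/4$ or more, and satisfies $|\nabla\zeta|\lesssim1/\ell_0$. For $h>0$, sample it at cell centers. Test $g=\ell^2\mathsf Av$ with $\zeta v$ and with $\zeta$, respectively. All terms containing $1_D-\zeta$, or derivatives or jumps of $\zeta$, are supported in $\partial'D$. Since $\ell\le\ell_0$, they obey the stated bounds. ∎

**Lemma 4.2.** *Let $\ell_0\le L\le r\le r_0$ be dyadic. If $Q$ is dyadic of side $r$ and $X$ is a state in $3Q$, then*

$$
|(\pi X,g)_Q|\lesssim\Bigl(\frac{\ell_0}L\Bigr)^{\kappa}\Bigl(\frac rL\Bigr)^{d/2-1+\eta}\|X\|_{3Q}\max_{Q''\in\mathcal Q_L(Q)}\|\Phi\|_{Q''}.
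\tag{4.3}
$$

*Proof.* Put $k=\pi X$. Let $k_s$ equal the mean of $k$ on regular $s$-cubes and zero on the others. Then $\|k-k_s\|_{Q'}\lesssim e(Q')$ on every $s$-cube. On $Q$, write

$$
k=(k-k_{\ell_0})+\sum_{\ell_0<s\le r}(k_{s/2}-k_s)+k_r .
$$

On a regular child of an $s$-cube $Q'$, the difference $k_{s/2}-k_s$ is a constant of size $O(s^{-d/2}e(Q'))$. On the other children it vanishes. By Lemma 4.1, its pairing with $g$ over $Q'$ is at most a constant times

$$
e(Q')\,s^{-d/2}\int_{\Gamma(Q')}\Phi,
\tag{4.4}
$$

where $\Gamma(Q')$ is the union of the layers $\partial'$ of the children.

For $s\le L$, (4.4) is $O((\ell_0/s)^{1/2}e(Q')\|\Phi\|_{Q'})$. The term $k-k_{\ell_0}$ obeys the same bound with $s=\ell_0$. On each $L$-cube $Q''$, the second estimate in (3.6) bounds the total by

$$
\sum_{\ell_0\le s\le L}(\ell_0/s)^{1/2}(s/L)^\kappa e(Q'')\|\Phi\|_{Q''}\lesssim(\ell_0/L)^\kappa e(Q'')\|\Phi\|_{Q''}.
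$$

Summing over $Q''$ with the first estimate in (3.6) gives the right-hand side of (4.3).

For $s>L$, the set $\Gamma(Q')$ meets $O((s/L)^{d-1})$ cubes of side $L$, each in measure $O(\ell_0L^{d-1})$. Hence

$$
s^{-d/2}\int_{\Gamma(Q')}\Phi\lesssim(\ell_0/L)^{1/2}(s/L)^{d/2-1}\max_{Q''}\|\Phi\|_{Q''}.
$$

We sum over $Q'$ using (3.6), and then use $\sum_{s>L}(r/s)^\eta\lesssim(r/L)^\eta$. This again gives (4.3). The term $k_r$ is treated in the same way, with $\|X\|_{3Q}$ in place of $e(Q')$. ∎

### 4.2. The resolvent estimate

**Proposition 4.3.** *If $\omega\ne0$, $|\arg\omega|\le3\pi/4$, and $f\in P_h\cap L^\infty$, then for almost every $x$,*

$$
|\omega(\omega+\mathsf B)^{-1}f(x)|\lesssim\Bigl[1+\bigl(|\omega|^{-1/2}+h+\operatorname{dist}(x,\mathcal V)\bigr)^{-b}\Bigr]\|f\|_\infty .
$$

*Proof.* Normalize $\|f\|_\infty=1$, and write $\omega=z/\ell^2$ with $|z|=1$. The function $v=\omega(\omega+\mathsf B)^{-1}f$ satisfies

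$$
zv+\mathsf Tg=zf,\qquad g=\ell^2\mathsf Av.
\tag{4.5}
$$

We use that $|za_1+a_2|\gtrsim a_1+a_2$ for $a_1,a_2\ge0$. Pairing (4.5) with $g$ gives $\|\Phi\|\lesssim1$.

Let $L=\Lambda\ell_0$, where $\Lambda$ is a large power of two to be fixed. If $L>r_0$, the proposition follows from $\|\Phi\|\lesssim1$ and (2.6) or the inverse inequality. Assume $L\le r_0$. Constants in Steps 1–3 are independent of $\Lambda$.

*Step 1: choice of a cube.* For a dyadic $L$-cube $Q$, set $w_Q=(L+\operatorname{dist}(Q,\mathcal V))^{-b}$. Choose $Q_0$ meeting $\Omega$ that maximizes $\|\Phi\|_Q/w_Q$. Put

$$
N_0=\|\Phi\|_{Q_0},\qquad \rho_0=L+\operatorname{dist}(Q_0,\mathcal V).
$$

Neighboring weights are comparable, so $\|\Phi\|_{CQ_0}\lesssim N_0$ for any fixed $C$.

Consider the concentric cubes $D_j$ of side $L+2j\ell_0$, $1\le j\le\Lambda$, and the functions $\psi_j=(1+\operatorname{dist}(\cdot,\partial D_j)/\ell_0)^{-\kappa}$. Pointwise, $\Lambda^{-1}\sum_j\psi_j^2\lesssim\Lambda^{-2\kappa}$. We can therefore select $D=D_j$ and $\psi=\psi_j$ with

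$$
\|\psi\Phi\|_{CQ_0}\lesssim\Lambda^{-\kappa}N_0.
\tag{4.6}
$$

*Step 2: the exterior contribution.* We claim that

$$
\|\mathsf T(1_{D^c}g)\|_D\lesssim\Lambda^{-\kappa}N_0.
\tag{4.7}
$$

Let $\phi\in P_h$ be supported in $D$ with $\|\phi\|=1$, and put $X=\mathsf G\pi^*\phi$. By (2.4) and duality, it suffices to estimate $(\pi X,g)_{D^c}$. The field $X$ is a state outside $\overline D$, and $\|X\|\lesssim1$.

Take the maximal dyadic cubes $Q$ meeting $\Omega$, of side $r\in[\ell_0,r_0]$, such that $5Q\cap D=\emptyset$ and either $r\le L$ or $5Q\cap\mathcal V=\emptyset$. With $R=\operatorname{dist}(Q,D)$, maximality gives

$$
r\simeq\min\{R,\ L+\operatorname{dist}(Q,\mathcal V)\}.
$$

These cubes cover $\Omega\setminus D$ except for a layer of width $O(\ell_0)$, whose contribution is bounded by (4.6).

If $r<L$, then $r\simeq R$ and $Q\subset CQ_0$, and the corresponding cubes $3Q$ have bounded overlap. Lemma 4.2, with $r$ in place of $L$, bounds each contribution by a constant times $\|X\|_{3Q}\|\psi\Phi\|_Q$. The Cauchy–Schwarz inequality and (4.6) bound their sum.

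If $r\ge L$, then $3Q$ lies outside the cube of side $R$ concentric with $D$. There are $O(1)$ such cubes for each $r$ and each dyadic range of $R$. We apply (4.3), (3.7), and the maximality of $Q_0$.

For $R\le c\rho_0$, we have $r\simeq R$, and the weights on $Q$ are comparable to $w_{Q_0}$. These cubes contribute at most a constant times

$$
\Lambda^{-\kappa}N_0\sum_{R\ge L}(L/R)^{\kappa-\eta}.
$$

For $R>c\rho_0$, the weights on $Q$ are $O((\rho_0/r)^bw_{Q_0})$. Since $d/2-1+\eta>b$, the sum over $r$ is dominated by $r\simeq R$. These cubes contribute at most a constant times

$$
\Lambda^{-\kappa}N_0\,(L/\rho_0)^{\kappa-\eta}\sum_{R>c\rho_0}(\rho_0/R)^{\beta+b-2\eta}.
$$

Both dyadic series converge by (4.1). This proves (4.7).

*Step 3: absorption.* Pairing (4.5) with $1_Dg$ gives

$$
z(v,g)_D+(\mathsf T1_Dg,1_Dg)=z(f,g)_D-(\mathsf T1_{D^c}g,g)_D.
$$

By (4.2), (4.6), (4.7), and coercivity of $\mathsf T$,

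$$
\ell\|\nabla_hv\|_D+\|g\|_D\lesssim L^{d/2}+\Lambda^{-\kappa}N_0.
$$

Equations (4.5) and (4.7) give the same bound for $\|v\|_D$. Thus $N_0\le C(L^{d/2}+\Lambda^{-\kappa}N_0)$. Fix $\Lambda$ with $C\Lambda^{-\kappa}\le1/2$. Since $w_{Q_0}\gtrsim1$, we conclude that

$$
\|\Phi\|_Q\lesssim L^{d/2}w_Q\qquad\text{for every dyadic $L$-cube }Q.
\tag{4.8}
$$

*Step 4: pointwise values.* Let $\phi\in P_h$ be real and supported in an $L$-cube $Q$, with $\|\phi\|_{L^1}=1$. Put $G=(1+\ell^2\mathsf A)^{-1}\phi$. By (2.6), $\|G\|\lesssim L^{-d/2}$.

Let $\varrho=\operatorname{dist}(\cdot,Q)/L$, sampled at cell centers if $h>0$. Testing the equation for $G$ with $\varrho^{2j}G$, $j=1,2,3$, gives $\|\varrho^jG\|\lesssim\|(1+\varrho)^{j-1}G\|$. In the discrete case this uses the identity $[G][\zeta^2G]=[\zeta G]^2-[\zeta]^2G^+G^-$. Therefore

$$
|(v,\phi)|=|(v+g,G)|\lesssim L^{-d/2}\|(1+\varrho)^{-3}\Phi\|\lesssim w_Q.
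$$

The last step uses (4.8), the bound $w_{Q'}\lesssim(1+\operatorname{dist}(Q',Q)/L)^bw_Q$, and $3-b>d/2$. Since $L\simeq\ell+h$, the proposition follows. ∎

### 4.3. The continuous and fully discrete bounds

**Theorem 4.4 (Pressure overshoot).** *Let the medium be a composite, and let $b\in[0,d/2-1]$ satisfy $b>-\beta$. For every $t>0$ and almost every $x$, the solution of (2.1) satisfies*

$$
|p(x,t)|\le C\Bigl[1+\bigl(\sqrt t+\operatorname{dist}(x,\mathcal V)\bigr)^{-b}\Bigr]\|p^0\|_\infty .
$$

*Under Assumption 2.2, and for arbitrary positive time steps, the solution of (2.3) satisfies*

$$
|p_h^n(x)|\le C\Bigl[1+\bigl(\sqrt{t_n}+h+\operatorname{dist}(x,\mathcal V)\bigr)^{-b}\Bigr]\|p_h^0\|_\infty .
$$

*One can take $b=0$ if $d=2$, or if $d=3$ and $\beta>0$. For every three-dimensional composite, one can take some $b<1/2$.*

*Proof.* Write

$$
e^{-t\mathsf B}=\frac1{2\pi i}\int e^{t\omega}(\omega+\mathsf B)^{-1}\,d\omega
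$$

over the rays $\arg\omega=\pm3\pi/4$, $|\omega|\ge1/t$, joined by the arc $|\omega|=1/t$. Put $a=h+\operatorname{dist}(x,\mathcal V)$. On this contour,

$$
(|\omega|^{-1/2}+a)^{-b}\le(t|\omega|)^{b/2}(\sqrt t+a)^{-b}.
$$

Proposition 4.3 now gives the semigroup bound for every $h\ge0$.

Let $E_j$ be independent exponential random variables of mean one. By (2.5), $p_h^n$ is the expectation of $e^{-\tau\mathsf B}p_h^0$ with $\tau=\sum_j\Delta t_jE_j$. The function $\tau\mapsto(\sqrt\tau+a)^{-b}$ is convex, so

$$
\mathbb E(\sqrt\tau+a)^{-b}\le\mathbb E\bigl(\sqrt{t_nE_1}+a\bigr)^{-b}\lesssim(\sqrt{t_n}+a)^{-b}.
$$

The final assertions follow from Lemma 3.1. ∎

**Remark 4.5.** For the homogeneous isotropic clamped medium of [26], the boundary Hölder estimate of Dahlberg and Kenig [9] gives $\beta>0$ also in three dimensions. Whenever $b=0$ is admissible, duality also controls localized sources such as that of the Barry–Mercer test. If $\Delta t_n(q^n,w)$ is added to the right-hand side of the last equation in (2.3), then

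$$
\|m^n\|_{L^1}\le C\Bigl(\|m^0\|_{L^1}+\sum_{j\le n}\Delta t_j\|q^j\|_{L^1}\Bigr).
$$

## 5. Unbounded overshoot

In this section $h=0$, $K=I$, and the boundary is clamped and drained. The skeleton is homogeneous and isotropic, with Lamé constants $\lambda\ge0$ and $\mu>0$. We use the averaged solution operator

$$
\mathsf R_\ell=(1+\ell^2\mathsf B)^{-1}=\int_0^\infty e^{-\tau}e^{-\ell^2\tau\mathsf B}\,d\tau.
\tag{5.1}
$$

Since $\mathsf B$ has form domain $H_0^1$, the spectral theorem gives

$$
\|k-\mathsf R_\ell k\|\lesssim\inf_{k'\in H_0^1}\bigl(\|k-k'\|+\ell\|\nabla k'\|\bigr).
\tag{5.2}
$$

With $\hat x=x/|x|$, consider the tensor of De Giorgi type [11]

$$
\alpha_a=aI+(1-a)\hat x\otimes\hat x .
$$

For constant $c_0$, put $\hat c=c_0(\lambda+2\mu)$ and $\nu=(d-1)a+1-d/2$. The field $u=|x|^{s+1-d/2}\hat x$ satisfies $\alpha_a:\varepsilon(u)=(s+\nu)|x|^{s-d/2}$. It solves the undrained equations away from the origin exactly when

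$$
\hat c\,(s^2-d^2/4)+s^2-\nu^2=0.
$$

The roots are $\pm s_0$, where

$$
s_0=\Bigl(\frac{\nu^2+\hat c\,d^2/4}{1+\hat c}\Bigr)^{1/2}.
\tag{5.3}
$$

Only the positive root gives finite energy near the origin.

### 5.1. A three-dimensional composite

**Theorem 5.1.** *Let $\Omega=(0,1)^3$, let $c_0>0$ be constant with $\hat c<1/8$, and let*

$$
0\le b<\frac12-\frac32\sqrt{\frac{\hat c}{1+\hat c}} .
$$

*There exist a Biot tensor with eigenvalues in $[1/4,1]$, constant on each of finitely many convex polyhedra, a point $x_0\in\Omega$, and a function $p^0\in C^\infty(\overline\Omega)$ with the following properties. We have $0\le p^0\le1$, the function $p^0$ vanishes near $x_0$, and*

$$
\limsup_{t\to0}\,t^{b/2}\|p(t)\|_{L^\infty(U)}=\infty
$$

*for every neighborhood $U$ of $x_0$. In particular, every $b<1/2$ occurs for sufficiently small storage.*

*Proof.* For $a=1/4$, (5.3) gives $s_0=\frac32\sqrt{\hat c/(1+\hat c)}<1/2-b$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ with $0\le\varphi\le1$. For any Biot tensor, the *indentation solution* is the undrained displacement that equals $\varphi e_3$ on $\{x_3=0\}$ and vanishes on the other faces.

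*Step 1: a singular indentation solution.* For $\alpha=I$, the indentation solution has $\int_\Omega\operatorname{div}u\ne0$. Hence its divergence has nonzero integral over some ball $B_R(x_0)\Subset\Omega$. Below, $r=|x-x_0|$, and balls and radial tensors are centered at $x_0$.

Let $\alpha^0=\alpha_{a(r)}$, where $a$ is Lipschitz with values in $[1/4,1]$, equals $1/4$ for $r\le r_1/2$, and equals $1$ for $r\ge r_1$. As $r_1\to0$, the indentation solutions converge in $H^1$ to that for $\alpha=I$. Fix $r_1<R$ so small that the solution $u^0$ still has $\int_{B_R}\operatorname{div}u^0\ne0$.

The average of $u^0$ over rotations is then a nonzero radial solution in $B_R$. By uniqueness for the radial differential equation, it is a nonzero multiple of $r^{s_0-1/2}\hat x$ near $x_0$. Averaging does not increase radially weighted norms, so

$$
\|r^{-s}\nabla u^0\|=\infty\qquad\text{for }s\ge s_0.
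\tag{5.4}
$$

*Step 2: piecewise constant coefficients.* Cut $\Omega$ by a fine grid and by many planes through $x_0$, and freeze $\alpha^0$ on each piece. This gives composites with $\|\alpha^n-\alpha^0\|_\infty\to0$ and $\alpha^n=I$ outside $B_R$. Their indentation solutions $u^n$ converge to $u^0$ in $H^1$.

Let $\mathbb C^c$ be the undrained tensor for $\alpha_{1/4}$ on $\mathbb R^3$. It is strongly elliptic, homogeneous of degree zero, and smooth away from $x_0$. We use Kondrat'ev's theorem for such model operators [16, Chapter 6]. For every $s\in(0,1/2)$ outside a finite set, it gives

$$
\|r^{-s}\nabla w\|\le C\bigl(\|r^{-s}F\|+\|r^{1-s}f\|\bigr)
\tag{5.5}
$$

whenever $w\in H^1$ has compact support, the left-hand side is finite, and $\operatorname{div}\mathbb C^c\varepsilon(w)=\operatorname{div}F+f$. The exceptional values are those for which the operator pencil has an eigenvalue of real part $s-1/2$.

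Choose a nonexceptional $s_1\in(s_0,1/2-b)$. Suppose that $\|r^{-s_1}\nabla u^n\|<\infty$ for infinitely many $n$. Apply (5.5) to $\chi u^n$, where $\chi$ is a cutoff supported in $B_{r_1/2}$ and equal to one near $x_0$. The cutoff terms are uniformly bounded, and the coefficient error can be absorbed. The weighted norms are then uniformly bounded, and passing to the limit contradicts (5.4). Hence

$$
\|r^{-s_1}\nabla u^n\|=\infty\qquad\text{for all large }n.
\tag{5.6}
$$

Choose $q$ so large that $\theta:=(q-2)/(2q-2)>s_1$. For small $c$ and large $n$, the coefficients have arbitrarily small oscillation on every ball $B_{c|x-x_0|}(x)$. Interior $W^{1,q}$ estimates therefore hold on these balls, by perturbation of the constant-coefficient estimates [14]. Fix one such $n$ satisfying (5.6). Write $u=u^n$, $\alpha=\alpha^n$, and let $k=-\alpha:\varepsilon(u)/c_0$ be the undrained pressure.

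*Step 3: regularity of $k$.* Set

$$
s_*=\sup\{s:\ \|k\|_{B_\rho}=O(\rho^s)\text{ as }\rho\to0\}.
$$

By (3.5), $s_*>0$. The equation $\operatorname{div}\mathcal A^{-1}\varepsilon(u)=\operatorname{div}(k\alpha)$ has constant coefficients. The Morrey estimate [14] thus gives $\|\nabla u\|_{B_\rho}=O(\rho^s)$ for $s<\min\{s_*,3/2\}$. Together with (5.6), this shows $s_*\le s_1$.

Let $Q$ be an interior cube whose side $\rho$ is a small multiple of its distance to $x_0$. For translations $|\xi|\ll\rho$, (3.3) gives

$$
\|k(\cdot+\xi)-k\|_{L^1(Q)}\lesssim(|\xi|/\rho)\,\rho^{3/2}\|\nabla u\|_{2Q}.
$$

Interpolating with the $L^q$ estimate yields

$$
\|k(\cdot+\xi)-k\|_Q\lesssim(|\xi|/\rho)^\theta\rho^s\qquad(0<s<s_*).
$$

Since $\theta>s$, summation over dyadic $\rho\gtrsim|\xi|$ gives $O(|\xi|^s)$. The remaining ball about $x_0$ satisfies the same bound.

Near $\partial\Omega$, the field $u$ solves a homogeneous Lamé system with smooth Dirichlet data, so $k\in H^s$ there for all $s<1/2$ [10]. Hence $k\in H^s(\Omega)$ for every $s<s_*$. These spaces interpolate between $L^2$ and $H_0^1$, and (5.2) gives

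$$
\|k-\mathsf R_\ell k\|\lesssim\ell^{s}\qquad(0<s<s_*).
\tag{5.7}
$$

*Step 4: drainage acts as an indentation.* Let $p^0=\varphi(x_1,x_2)\chi(x_3)$. Here $0\le\chi\le1$ is smooth, equals one near zero, and is supported so close to zero that $p^0=0$ on $B_R$. Put

$$
c_1=c_0+\frac1{\lambda+2\mu},\qquad c_2=\frac1{(\lambda+2\mu)\sqrt{c_1}},\qquad v_\ell=p^0\bigl(1-e^{-\sqrt{c_1}\,x_3/\ell}\bigr).
$$

Then $v_\ell\in H^2\cap H_0^1$, and $v_\ell-c_1^{-1}\ell^2\Delta v_\ell=p^0+O(\ell^2)$ uniformly.

The displacement $-\ell^2\nabla v_\ell/(c_1(\lambda+2\mu))$ and the pressure $-\ell^2\Delta v_\ell/c_1$ are supported where $\alpha=I$. They are in equilibrium and have fluid content $\ell^2\mathsf Av_\ell$. The boundary displacement is $-c_2\ell\varphi e_3$, which is cancelled by adding $c_2\ell(u,k)$. Therefore

$$
\ell^2\mathsf Bv_\ell=-c_1^{-1}\ell^2\Delta v_\ell+c_2\ell k,
$$

and consequently

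$$
\mathsf R_\ell p^0=v_\ell-c_2\ell\,\mathsf R_\ell k+O_{L^2}(\ell^2).
\tag{5.8}
$$

Choose $0<s_-<s_*<s_+$. There are radii $\rho\to0$ along which $\rho^{-s_+}\|k\|_{B_\rho}\to\infty$. Set $\ell=\rho^{s_+/s_-}$. Since $v_\ell=0$ on $B_\rho$, (5.7) and (5.8) imply

$$
\|\mathsf R_\ell p^0\|_{L^\infty(B_\rho)}\gtrsim\ell\rho^{s_+-3/2}=\ell^{\,1+s_--3s_-/(2s_+)}.
$$

As $s_\pm\to s_*$, the exponent tends to $s_*-1/2<-b$. Fix $s_\pm$ so that it is below $-b$.

If $\|p(t)\|_{L^\infty(U)}$ were $O(t^{-b/2})$ as $t\to0$, then (5.1), with Theorem 4.4 for larger times, would give $\|\mathsf R_\ell p^0\|_{L^\infty(U)}=O(\ell^{-b})$. This is a contradiction. ∎

### 5.2. General media

For any medium of Section 2.1, $\mathsf S$ is bounded and coercive, and $\mathsf A=\mathsf S\mathsf B$. Hence (2.6) gives

$$
\|p(t)\|_\infty\lesssim t^{-d/4}\bigl(\|p(t)\|+t\|\mathsf Ap(t)\|\bigr)\lesssim t^{-d/4}\|p^0\|,\qquad 0<t\le1,
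$$

and a uniform bound for $t\ge1$. Without further structure, the exponent cannot be lowered, even in two dimensions.

**Proposition 5.2.** *Let $\Omega$ be the unit ball and $0\le b<d/2$. There exist a bounded, uniformly positive definite Biot tensor, a continuous positive storage coefficient, and $p^0\in L^\infty$ such that $\limsup_{t\to0}t^{b/2}\|p(t)\|_\infty=\infty$.*

*Proof.* Let $r=|x|$. Take $\alpha=\alpha_a$ for $r<1/4$ and $\alpha=I$ otherwise, and let $c_0$ be constant for $r<1/2$. Choose $\nu>0$ and this constant so small that $s_0<\min\{1/2,d/2-b\}$. With $c_1=c_0+(\lambda+2\mu)^{-1}$, define the storage by

$$
\frac1{c_1(r)}=\frac1{c_1(0)}+\epsilon\chi(r)\sum_{j\ge1}j^{-2}\cos(2^jr).
$$

Here $0\ne\chi\in C_c^\infty(1/2,3/4)$, and $\epsilon>0$ is small enough to keep $c_0$ positive.

Let $g$ be a bounded radial fluid content supported in $\{r>1/2\}$. In the core $r<1/4$, we have $\mathsf Tg=\gamma k$ for some number $\gamma$, where $k=r^{s_0-d/2}1_{\{r<1/4\}}$. Outside the core, equilibrium makes $P=(\lambda+2\mu)\operatorname{div}u-\mathsf Tg$ constant. Hence

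$$
\mathsf Tg=\frac{g-P/(\lambda+2\mu)}{c_1},\qquad \operatorname{div}u=\frac{g+c_0P}{(\lambda+2\mu)c_1}.
$$

If $\int g/c_1=0$, the clamped solution has $\gamma=P=0$. Conversely, if $\gamma=0$, continuity of displacement and traction at $r=1/4$ forces $P=0$, and the clamped condition then gives $\int g/c_1=0$. By linearity, $P$ and $\gamma$ are fixed multiples of $\int g/c_1$, and the multiple for $\gamma$ is nonzero.

Take $\ell=2^{-j}$, $v=\chi(r)\cos(r/\ell)$, and $g=\ell^2\mathsf Av=v+O(\ell)$. Integration by parts gives $\int g/c_1=c\,j^{-2}+O(2^{-j})$ with $c>0$. For large $j$, it follows that

$$
(1+\ell^2\mathsf B)v=f_j+\gamma_jk,\qquad \|f_j\|_\infty\lesssim1,\qquad |\gamma_j|\gtrsim j^{-2}.
$$

Cutting off $k$ within distance $\ell$ of the origin and of $\{r=1/4\}$, we obtain $\|k-\mathsf R_\ell k\|\lesssim\ell^{s_0}$ from (5.2). Since $\|k\|_{B_\rho}\simeq\rho^{s_0}$, taking $\rho$ to be a large multiple of $\ell$ gives $\|\mathsf R_\ell k\|_{L^\infty(B_\rho)}\gtrsim\ell^{s_0-d/2}$. As $v=0$ on $B_\rho$,

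$$
\|\mathsf R_\ell f_j\|_\infty\gtrsim j^{-2}\ell^{s_0-d/2}.
$$

By (5.1), $t^{b/2}\|e^{-t\mathsf B}\|_{L^\infty\to L^\infty}$ is unbounded as $t\to0$. The uniform boundedness principle supplies $p^0$. ∎

## 6. Conclusions

We have determined the worst-case exponents for short-time pressure amplification in heterogeneous Biot media with positive storage. For composites, the exponent of $1/t$ is $0$ in two dimensions and $1/4$ in three. For general bounded measurable media it is $d/4$. In a composite, unbounded overshoot can occur only at vertices, and its size is bounded in terms of the undrained elastic singularities, independently of the regularity of the permeability. Under Assumption 2.2, the control-volume scheme obeys the same upper bounds for all mesh sizes and time steps.

These estimates bound the size of the pressure and do not assert positivity or monotonicity. Their constants are not claimed to be uniform as $c_0\to0$ or $\lambda\to\infty$. The example of Theorem 5.1 uses anisotropic Biot tensors on non-Cartesian blocks. We do not know whether finitely many isotropic blocks can produce unbounded overshoot.

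## References

1. K. Abe, Y. Giga, and M. Hieber, *Stokes resolvent estimates in spaces of bounded functions*, Ann. Sci. Éc. Norm. Supér., 48 (2015).
2. I. Ambartsumyan, E. Khattatov, and I. Yotov, *A coupled multipoint stress–multipoint flux mixed finite element method for the Biot system of poroelasticity*, Comput. Methods Appl. Mech. Engrg., 372 (2020).
3. P. Auscher, *Regularity theorems and heat kernel for elliptic operators*, J. London Math. Soc., 54 (1996).
4. M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987).
5. M. Bessemoulin-Chatard, C. Chainais-Hillairet, and F. Filbet, *On discrete functional inequalities for some finite volume schemes*, IMA J. Numer. Anal., 35 (2015).
6. M. A. Biot, *Theory of elasticity and consolidation for a porous anisotropic solid*, J. Appl. Phys., 26 (1955).
7. S. C. Brenner, *Korn's inequalities for piecewise $H^1$ vector fields*, Math. Comp., 73 (2004).
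8. C. W. Cryer, *A comparison of the three-dimensional consolidation theories of Biot and Terzaghi*, Quart. J. Mech. Appl. Math., 16 (1963).
9. B. E. J. Dahlberg and C. E. Kenig, *$L^p$ estimates for the three-dimensional systems of elastostatics on Lipschitz domains*, in Analysis and Partial Differential Equations, Dekker, 1990.
10. B. E. J. Dahlberg, C. E. Kenig, and G. C. Verchota, *Boundary value problems for the systems of elastostatics in Lipschitz domains*, Duke Math. J., 57 (1988).
11. E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4), 1 (1968).
12. S. Fu and L. Zhao, multipoint stress control-volume method for linear elasticity on quadrilateral grids, Commun. Comput. Phys. (2025), as cited in [26].
13. J. Geng and Z. Shen, *Resolvent estimates in $L^\infty$ for the Stokes operator in nonsmooth domains*, arXiv:2408.03844.
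14. M.~Giaquinta and L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012, Chapters 5–7.
15. J. B. Haga, H. Osnes, and H. P. Langtangen, *On the causes of pressure oscillations in low-permeable and low-compressible porous media*, Int. J. Numer. Anal. Methods Geomech., 36 (2012).
16. V. A. Kozlov, V. G. Maz'ya, and J. Rossmann, *Elliptic Boundary Value Problems in Domains with Point Singularities*, AMS, 1997.
17. C. Kreuzer and P. Zanotti, *Inf-sup theory for the quasi-static Biot's equations in poroelasticity*, arXiv:2407.02932.
18. J. Mandel, *Consolidation des sols (étude mathématique)*, Géotechnique, 3 (1953).
19. W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.
20. N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa, 17 (1963).
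21. J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math., 80 (1958).
22. J. M. Nordbotten, *Stable cell-centered finite volume discretization for Biot equations*, SIAM J. Numer. Anal., 54 (2016).
23. C. Rodrigo, F. J. Gaspar, X. Hu, and L. T. Zikatanov, *Stability and monotonicity for some discretizations of the Biot's consolidation model*, Comput. Methods Appl. Mech. Engrg., 298 (2016).
24. R. E. Showalter, *Diffusion in poro-elastic media*, J. Math. Anal. Appl., 251 (2000).
25. H. B. Stewart, *Generation of analytic semigroups by strongly elliptic operators*, Trans. Amer. Math. Soc., 199 (1974).
26. L. Wei and L. Zhao, *Parameter-robust preconditioners for a stabilized control-volume discretization of Biot's equations*, arXiv:2611.01922.
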